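# Federated Clustering of Bandits with Adversarial Contexts: How Many Users Does Collaboration Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online clustering of bandits, $n$ users share $m$ unknown preference vectors in $\mathbb R^d$. The standard efficient algorithms need separated clusters and random, diverse contexts. Whether these assumptions can be removed has been asked since the model was introduced. We determine the price of removing them, measured in users. Let each user be served $\tau$ times, let $T=n\tau$, and let an oblivious adversary who knows the clusters choose all contexts. We give a federated algorithm with regret $\tilde O(\sqrt{mnT}+nm^2d)$ once $n\ge(2md\tau)^{O(m)}/\varepsilon^2$. The leading term is optimal even for a learner that is told the $m$ vectors. The algorithm runs in polynomial time, and each user sends one $\varepsilon$-locally private message. We then show that an exponent linear in $m$ is necessary. With $(d\tau)^{cm}$ users, no locally private algorithm attains this regret, and under a noisy XOR assumption no polynomial-time algorithm does. Without either constraint, $md$ users suffice on the same instances. Finally, when each user draws contexts from an arbitrary distribution of their own, the number of users need only be polylogarithmic in $\tau$.

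## 1 Introduction

Contextual linear bandits are a standard model of online recommendation [1, 9]. A system that learns each of $n$ users separately has regret $\tilde O(\sqrt{dnT})$ on small item sets, so it pays for the dimension $d$ once per user. The clustering of bandits (CLUB) of Gentile et al. [13] assumes that there are only $m$ distinct preference vectors, and aims to pay for $d$ once per cluster. Liu et al. [20] brought this model to the federated setting, and named local differential privacy as a next step.

These algorithms first recover the clusters and then pool their data. Recovery needs a gap between clusters, and contexts drawn from a common distribution with full-rank covariance. Separate learning needs neither. Removing these assumptions is an open problem that goes back to [13]; see [19] for its history. It is pressing in federated systems, where different users see different items.

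We allow the contexts to depend arbitrarily on the time, the user and the user's cluster. This creates two difficulties.

**No clusters to recover.** Two clusters may agree on every item shown to one user and disagree on the items shown to another. The partition is then not identifiable.

**No tractable likelihood.** Averaging over all $m^n$ assignments gives small regret, but it takes exponential time and needs everyone's raw data.

### 1.1 Our Contributions

**1. Algorithm Design.** Our algorithm, LiftCLUB, never estimates the partition. The server learns one quadratic form on a tensor space. Each user decodes from it a list of candidate vectors that are valid on that user's own items.

**2. Regret Bound.** With $n\ge(2md\tau)^{O(m)}/\varepsilon^2$ users, the regret is $\tilde O(\sqrt{mnT}+nm^2d)$. No gap, eigenvalue or distributional assumption is used (Theorems 1 and 2).

**3. Matching Lower Bounds.** The exponent must be linear in $m$. This holds unconditionally for locally private algorithms, and under a noisy XOR assumption for all polynomial-time algorithms (Theorems 3 and 4).

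**4. Long Horizons.** For user-specific stochastic contexts, $(md\log(md\tau))^{O(m)}/\varepsilon^4$ users give leading regret $\tilde O(m\sqrt{nT})$ (Theorem 5).

The table shows how many users guarantee regret $\tilde O(\sqrt{nT}+nd)$ against adversarial contexts, for fixed $m$ and $\varepsilon$ and two items per round.

| Constraint | Sufficient | Not sufficient |
|---|---|---|
| None | $md$ (follows from [12]) | |
| Local privacy | $(d\tau)^{O(m)}$ | $(d\tau)^{m/128}$ |
| Polynomial time | $(d\tau)^{O(m)}$ | $(d\tau)^{\Omega(m)}$, under Assumption 2 |

### 1.2 Related Work

**Online Clustering of Bandits.** Li et al. [19] weaken the assumptions of [13, 20]. They keep the gap, and they need i.i.d. or randomly perturbed contexts. Latent and lumpable bandits [21, 22] admit $\sqrt T$ regret, but all users share one finite set of arms. Assos et al. [4] prove a computational gap for tracking two experts in online convex optimization, where losses are adversarial and there are no user identities.

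**Mixtures and Vanishing Polynomials.** Algorithms for mixed linear regression from small batches need Gaussian or otherwise regular covariates [15, 18]. Multiplying the equations of all components is the idea of generalized PCA [25] and of Arora and Ge [3]. Diakonikolas and Kane [11] locate hidden parameters in near-zero sets of polynomials. We use such products with a different unknown design for each user, and we never recover the components globally.

**Privacy and Hardness.** Huang et al. [14] study user-level privacy for federated linear bandits with a common parameter. Our lower bounds borrow three tools: Daniely's interpolation of parity near its typical weight [10], the hardness of parity under local privacy [17], and a change of measure in the style of rejection kernels [7]. The first tool gives linear models that are only approximately correct. We add a construction that turns them into exactly realizable clustering instances.

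*To our knowledge, these are the first efficient algorithm with a dimension-free leading term, and the first matching lower bounds, for clustering of bandits with contexts that may depend arbitrarily on the clusters.*

## 2 Problem Settings

Write $[n]=\{1,\dots,n\}$ and $\|x\|_P=\sqrt{x^\top Px}$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are Euclidean and Frobenius.

There are unknown *centers* $\vartheta_1,\dots,\vartheta_m$ in the unit ball of $\mathbb R^d$, not necessarily distinct. User $i\in[n]$ has a vector $\theta_i$ equal to one of them. In round $t$, user $i_t$ arrives with a finite set $D_t$ of items in the unit ball. The learner recommends $x_t\in D_t$ and observes $y_t=y_t(x_t)\in[-1,1]$. The reward tables $y_t(\cdot)$ are independent across rounds, and $\mathbb E\,y_t(x)=\theta_{i_t}^\top x$.

Each user arrives $\tau$ times, so $T=n\tau$. Users with fewer visits can be padded with dummy rounds. The learner knows $n,m,d,\tau$.

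**Assumption 1 (Oblivious adversary).** The centers, the vectors $\theta_i$, the arrival order and the sets $D_t$ are fixed before play. They may depend on each other in any way.

**Learning Efficiency.** The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in D_t}\theta_{i_t}^\top x-\theta_{i_t}^\top x_t\Big).$$

**Privacy Requirements.** The arrival order is public. The *data* of a user are the item sets and reward tables of that user's rounds. In a federated protocol, a user's messages and recommendations are computed on their device. They depend only on the user's own observations, the user's private coins and the public transcript. Servers see only the transcript. Any pattern of interaction is allowed.

**Definition 1 (User-level local privacy).** Let $0<\varepsilon\le1$. A federated protocol is $\varepsilon$-LDP if replacing all the data of one user changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$.

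Unlike the cluster-level notion of [20], this definition trusts no local server.

**Computational Complexity.** An algorithm is efficient if it runs in time polynomial in $T$, $d$ and $\max_t|D_t|$.

In the noisy $\nu$-XOR problem, one sees independent pairs $(J,y)$, where $J$ is a uniform $\nu$-subset of $[N]$. In the null case, $y$ is a uniform sign. In the planted case, $y=\eta\prod_{j\in J}s_j$ for a hidden uniform $s\in\{\pm1\}^N$. Here $\eta$ is a fresh sign with $\Pr(\eta=-1)=1/4$.

**Assumption 2 (Noisy XOR).** There is $c_0\in(0,1/4]$ with the following property. For every constant $b$ and all $\ln N\le\nu\le\ln^bN$, circuits of size $N^{O(\nu)}$ given $N^{c_0\nu}$ pairs distinguish the two cases with advantage $o(1)$.

This is the planted analogue of [10, Assumption 1.2], and a form of sparse learning parity with noise [2]. At this sample size, the spectral algorithms of [23] take time $\exp(N^{\Omega(1)})$. Only Theorem 4 uses the assumption.

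## 3 Algorithm

Set
$$\Gamma=16md\tau,\quad \Xi=\Gamma^m,\quad \kappa=\Xi^{-3},\quad \zeta=\Xi^{-17},\quad \lambda=\Xi^{-38},\quad \beta=4\ln(m\tau)+10 .$$

**Probing New Directions.** Each user keeps $2m$ disjoint *folds* of observations. Fold $f$ stores $G_f=\lambda I+\sum xx^\top$ and $b_f=\sum yx$. A round is a *probing round* if $x^\top G_f^{-1}x>1$ for some $x\in D_t$ and some $f$. The user then takes the first such pair, plays $x$, and adds the observation to fold $f$. This rule ignores rewards, so every fold has a deterministic design.

From the folds of user $i_t$ at the start of round $t$, define
$$W_t=\Big(I+\sum_fG_f^{-1}\Big)^{-1/2},\qquad \hat u_f=W_tG_f^{-1}b_f,\qquad M_t(u)=\begin{pmatrix}W_t\\-u^\top\end{pmatrix}\in\mathbb R^{(d+1)\times d}.$$
Each $\hat u_f$ estimates $u_t=W_t\theta_{i_t}$.

**A Statistic Shared by All Clusters.** Let $\bar\vartheta_c=(\vartheta_c,1)$ and $q=\bar\vartheta_1\otimes\cdots\otimes\bar\vartheta_m$. Define
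$$A_t=\big(M_t(u_t)M_t(u_t)^\top\big)^{\otimes m},\qquad \hat A_t=\bigotimes_{f=1}^mM_t(\hat u_f)M_t(\hat u_{m+f})^\top .$$
The vector $M_t(u_t)^\top\bar\vartheta_c=W_t(\vartheta_c-\theta_{i_t})$ vanishes for some $c$. Hence
$$A_tq=0\quad\text{for every }t,\text{ whatever the cluster of }i_t.\tag{1}$$

Each user publicly picks one of their $\tau$ visits uniformly at random. At that visit they upload $\hat A_t$, with independent Laplace noise of scale $2\Xi^2/\varepsilon$ added to each entry. Let $\hat S_t$ be $1/n$ times the symmetrized sum of the reports received by round $t$. The server broadcasts
$$P_t=\zeta(\hat S_t+2\zeta I)^{-1}.$$

**List Decoding.** For $z\in\mathbb R^d$ and $a\in\mathbb R$, let $v(z,a)=(W_tz,-a)$. The user draws $g$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$ and uses the grid $\kappa\mathbb Z\cap[-1,1]$. For $l\in[d]$, a pair $(a_0,a)$ of grid points *passes test $l$* if
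$$\|v_1\otimes\cdots\otimes v_m\|_{P_t}\le3^m\kappa\quad\text{for all }v_1,\dots,v_m\in\{v(g,a_0),\,v(e_l,a)\}.$$
For each grid point $a_0$, the user searches for $a_1,\dots,a_d$ such that each $(a_0,a_l)$ passes test $l$. If they exist, one vector $W_t^{-1}(a_1,\dots,a_d)^\top$ is added to a list $\mathcal L_t$. Matching coordinates through a random direction is an idea from Gaussian mixture learning [16].

**Recommendation Procedure.** Let $\mathrm{Loss}_t(\theta)=\sum_s(y_s-\theta^\top x_s)^2$, summed over the user's earlier non-probing rounds.

> **Algorithm 1 (LiftCLUB), round $t$, on the device of user $i_t$**
> 1. If this is the chosen visit, upload the noisy $\hat A_t$.
> 2. If this is a probing round, probe and end the round.
> 3. Compute $\mathcal L_t$. If $\hat S_t+2\zeta I$ is not positive definite or the list is empty, play any item and end the round.
> 4. Keep the $\theta\in\mathcal L_t$ whose loss is within $\beta$ of the smallest loss in the list.
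> 5. Play an item that maximizes $\theta^\top x$ over $x\in D_t$ and the kept $\theta$.

## 4 Results

### 4.1 Regret Bound

**Theorem 1.** Under Assumption 1, if $n\ge(16md\tau)^{42m}/\varepsilon^2$, then LiftCLUB satisfies
$$R(T)=O\Big(\sqrt{mnT\log\Gamma}+nm^2d\log\Gamma\Big).$$
Round $t$ takes $|D_t|\,\Xi^{O(1)}\le|D_t|\,n^{O(1)}$ arithmetic operations.

*Proof sketch.* By (1), a tensor of small $P_t$-norm is nearly orthogonal to $q$. Since $q$ is a product, every decoded vector then agrees with a true center on the user's items. A log-determinant argument shows that the user's own vector is decoded in almost all rounds. The lists change over time, but they only ever represent the same $m$ centers. Each user therefore pays for eliminating $m$ hypotheses. The full proof is in Appendix A.

### 4.2 Privacy Guarantee and Communication Cost

**Theorem 2.** LiftCLUB is $\varepsilon$-LDP, and each user uploads once. Theorem 1 still holds if reports are delayed, on any fixed schedule, by up to $n\Xi^{-19}$ rounds.

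*Proof.* For any data, $\|\hat A_t\|_F\le\Xi$ by Lemma 1. The matrix has $(d+1)^m\le\Xi$ rows, so its entrywise $\ell_1$ norm is at most $\Xi^2$. The report is thus a Laplace mechanism [8], sent at a data-independent time. The rest of the transcript is other users' reports and post-processing. Lemma 2 allows for the delays. ∎

Local servers can therefore batch reports and contact the global server asynchronously. Each needs $O(\Xi^{20})$ contacts, independently of $n$.

### 4.3 Lower Bounds

Both bounds use at most two items per round, round-robin arrivals, and centers at pairwise distance at least $1/\sqrt2$.

**Theorem 3 (Local privacy).** Fix $m\ge3$. There are infinitely many $(d,\tau)$ with $d^2\le\tau\le d^3$ for which the following holds. For every $n\le d^{m/32}$, every $\varepsilon$-LDP protocol has
$$R(T)\ge d^{1/(65m\ln m)}\sqrt{nT}$$
on some instance, whatever its running time.

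**Theorem 4 (Polynomial time).** Suppose Assumption 2 holds. Fix $m\ge3$, $\alpha>0$ and an efficient algorithm, which may be centralized and non-private. There are infinitely many $(d,\tau)$ with $d^2\le\tau\le d^3$ such that, for every $n\le d^{c_0m/16}$, some instance has
$$R(T)\ge\exp(\ln^{1-\alpha}d)\,\sqrt{nT}.$$

*Proof sketch.* In each of many phases, the better of two items is given by a parity with a fresh key. All centers compute this parity on typical inputs, and every other input is handled by at least one center. A user's cluster is set by their first atypical input, after which the user is retired. The instance is exactly realizable, yet one cluster label covers many unpredictable phases. The full proofs are in Appendix B.

### 4.4 Stochastic Contexts

**Theorem 5.** Suppose that users arrive in round-robin order. Suppose also that the sets $D_t$ are independent with $D_t\sim\rho_{i_t}$, for arbitrary unknown distributions $\rho_1,\dots,\rho_n$. There are an absolute constant $C$ and an efficient $\varepsilon$-LDP protocol such that, if $n\ge(md\ln\Gamma)^{Cm}/\varepsilon^4$, then
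$$R(T)\le Cm\sqrt{nT}\ln\Gamma+n(md\ln\Gamma)^{C}.$$

The proof, in Appendix C, replaces tensor powers by exterior powers and normalizes the reports adaptively.

### 4.5 Discussion and Comparison

**Discussion on the Regret Bound.** Let $2\le m\le\min(d,\tau)$. Take items $e_1,\dots,e_m$, centers proportional to them, and independent uniform cluster labels. Each user then faces an independent $m$-armed bandit. By [5, Theorem 5.1], the regret is $\Omega(\sqrt{mnT})$ even when the centers are known. So Theorem 1 is optimal up to logarithms for $m\le d$ and $\tau\ge m^3d^2$. The bounds of [13, 19, 20] avoid a $\sqrt{nT}$ term through their gap and diversity parameters. They too pay a burn-in of order at least $nd$.

**Discussion on the Number of Users.** Aggregate over all assignments and a $1/T$-net of the centers. This gives online square-loss regret $O(n\log m+md\log T)$. SquareCB [12] turns square-loss regret $B$ into bandit regret $\tilde O(\sqrt{KTB})$ with $K$ items. An unconstrained learner therefore has regret $\tilde O(\sqrt{nT})$ on our hard instances once $n\ge md$.

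On those instances $nd\le\sqrt{nT}$ and $d\ge(d\tau)^{1/4}$. So, under either constraint, the least exponent $E$ for which $(d\tau)^E$ users always give the regret of Theorem 1 grows as $\Theta(m)$. In particular, under Assumption 2, no efficient algorithm has regret $\mathrm{poly}(m,\log T)\sqrt{(n+\mathrm{poly}(d))\,T}$.

## 5 Conclusion and Future Work

The gap and diversity assumptions can be removed from clustering of bandits, efficiently and with local privacy. The price is a population exponential in the number of clusters. The constants in our exponents are large, and LiftCLUB is not meant as a practical method.

Three questions remain. Our lower bounds have $\tau=\mathrm{poly}(d)$, so Theorem 1 might hold with only a polylogarithmic dependence on $\tau$ in the number of users. Below the threshold, the loss we prove is smaller than the factor $\sqrt d$ lost by separate learning. Finally, our algorithm does not cover contexts that adapt to past rewards.

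# Supplementary Material

We use the inequalities of Hoeffding and Pinsker as stated in [6].

## A Regret Analysis

### A.1 The Local Statistics

**Lemma 1.**

(a) Each user has $O(m^2d\log\Gamma)$ probing rounds.

(b) Let $s\le t$ be rounds of the same user, with $s$ non-probing. Then $\|W_t^{-1}x\|\le\sqrt{3m}$ for all $x\in D_s$.

(c) We have $\|\hat A_t\|_F\le\Xi$, $\operatorname{tr}A_t\le\Xi$ and $\|\mathbb E\hat A_t-A_t\|_F\le\zeta/4$.

*Proof.* (a) Each probe at least doubles $\det G_f$ for one fold. So each fold receives at most $d\log_2(1+\tau/\lambda)$ probes.

(b) The matrices $G_f$ only grow, so $\|W_t^{-1}x\|^2=\|x\|^2+\sum_fx^\top G_f^{-1}x\le1+2m$.

(c) We have $W_t^2\preceq I$ and $W_t^2\preceq G_f$. Therefore $\|\hat u_f\|^2\le b_f^\top G_f^{-1}b_f\le\sum y^2\le\tau$. Each of the $2m$ matrices $M_t(\cdot)$ in $A_t$ or $\hat A_t$ thus has squared Frobenius norm at most $d+\tau\le\Gamma$. This gives the first two bounds.

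The folds have fixed designs and disjoint rewards, so the $\hat u_f$ are independent. Hence $\mathbb E\hat A_t$ is obtained by replacing each $\hat u_f$ with its mean. The bias is $\mathbb E\hat u_f-u_t=-\lambda W_tG_f^{-1}\theta_{i_t}$, of norm at most $\sqrt\lambda$. Changing one factor at a time gives
$$\|\mathbb E\hat A_t-A_t\|_F\le2m\sqrt\lambda\,\Xi=2m\Xi^{-18}\le\zeta/4.\qquad∎$$

### A.2 The Broadcast Matrix

**Lemma 2.** For all but $n$ rounds $t$, the following holds with probability at least $1-1/\tau$:
$$0\prec P_t\preceq I,\qquad q^\top P_t^{-1}q\le3\cdot2^m,\qquad\operatorname{tr}(P_tA_t)\le\kappa^2.\tag{2}$$

*Proof.* Let $S_t=\frac1T\sum_{s\le t}A_s$, which is deterministic. The mean of $\hat S_t$ is the symmetrization of $\frac1T\sum\mathbb E\hat A_s$, summed over $s\le t$ except for at most $2n\Xi^{-19}$ delayed rounds. By Lemma 1(c),
$$\|\mathbb E\hat S_t-S_t\|_F\le\zeta/4+2\Xi^{-18}\le\zeta/2 .$$

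The users' contributions are independent. Each report has expected squared Frobenius norm at most $\Xi^2+8\Xi^6/\varepsilon^2\le9\Xi^6/\varepsilon^2$. By Chebyshev's inequality,
$$\Pr\big(\|\hat S_t-\mathbb E\hat S_t\|_F>\zeta/2\big)\le\frac{36\,\Xi^{40}}{n\varepsilon^2}\le\frac1\tau .$$

Outside this event, $S_t+\zeta I\preceq\hat S_t+2\zeta I\preceq S_t+3\zeta I$. The left inequality gives $0\prec P_t\preceq\zeta(S_t+\zeta I)^{-1}\preceq I$. The right inequality and (1) give $q^\top P_t^{-1}q\le3\|q\|^2\le3\cdot2^m$.

It remains to bound the deterministic numbers $\pi_t=\zeta\operatorname{tr}((S_t+\zeta I)^{-1}A_t)$. For $X\succeq Y\succ0$, we have $\operatorname{tr}(X^{-1}(X-Y))\le\ln\det X-\ln\det Y$. Telescoping, and using $\ln(1+x)\le\sqrt x$, gives
$$\sum_t\pi_t\le\zeta T(d+1)^m\ln(1+\Xi/\zeta)\le T\,\Xi^{3/2}\zeta^{1/2}=T\,\Xi^{-7}.$$
So $\pi_t>\kappa^2=\Xi^{-6}$ for at most $T/\Xi\le n$ rounds. ∎

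### A.3 Correctness of the List Decoding

In round $t$, say that $\theta$ is *near* $\vartheta$ if $\|W_t(\theta-\vartheta)\|\le1/(\tau\sqrt{3m})$.

**Lemma 3.** Suppose (2) holds. With probability at least $1-1/\tau$ over $g$, every element of $\mathcal L_t$ is near a center, and some element is near $\theta_{i_t}$.

*Proof.* Put $w_c=W_t\vartheta_c$ and $\delta=8\Gamma^{-3}$.

*Separation.* For any $w$ and $p>0$, we have $\Pr(|g^\top w|<p\|w\|_\infty/\sqrt d)\le p$. To see this, condition on all coordinates of $g$ except one where $|w_l|$ is largest. Take $p=1/(m^2\tau)$ and a union bound. With probability at least $1-1/\tau$,
$$\|w_c-w_{c'}\|_\infty\le m^2\tau\sqrt d\;|g^\top(w_c-w_{c'})|\quad\text{for all }c,c'.\tag{3}$$

*Soundness.* Suppose $(a_0,a)$ passes test $l$. Note that $\bar\vartheta_c^\top v(z,a)=w_c^\top z-a$. For each $c$, let $v_c$ be the test vector with the larger value of $|\bar\vartheta_c^\top v_c|$. By Cauchy–Schwarz and (2),
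$$\prod_{c=1}^m\max\big\{|w_c^\top g-a_0|,\,|w_{c,l}-a|\big\}=\Big|q^\top\bigotimes_cv_c\Big|\le\sqrt{3\cdot2^m}\,3^m\kappa\le\delta^m .$$
So some center matches both $a_0$ and $a$ to within $\delta$.

Now suppose $a_0$ produces $(a_1,\dots,a_d)$. Let $c$ be any index with $|w_c^\top g-a_0|\le\delta$; one exists by the previous step. For each $l$, let $c_l$ be a center that matches $(a_0,a_l)$. Then $|g^\top(w_c-w_{c_l})|\le2\delta$, so (3) gives $|w_{c,l}-a_l|\le3m^2\tau\sqrt d\,\delta$. Therefore
$$\|w_c-(a_1,\dots,a_d)\|\le24m^2d\tau\,\Gamma^{-3}\le\frac1{\tau\sqrt{3m}},$$
and this list element is near $\vartheta_c$.

*Completeness.* We have $v(z,u_t^\top z)=M_t(u_t)z$. For $z_1,\dots,z_m$ of norm at most $1$,
$$\Big\|\bigotimes_cM_t(u_t)z_c\Big\|_{P_t}\le\big\|P_t^{1/2}M_t(u_t)^{\otimes m}\big\|_F=\sqrt{\operatorname{tr}(P_tA_t)}\le\kappa .$$
Round each $u_t^\top z_c$ to the grid. Each factor has norm at most $\sqrt2$ and moves by at most $\kappa$. Since $P_t\preceq I$, the norm after rounding is at most $(1+m2^{(m-1)/2})\kappa\le3^m\kappa$.

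So the rounding $a_0$ of $u_t^\top g$ produces a list element. Since $|u_t^\top g-a_0|\le\kappa\le\delta$, the soundness step shows that this element is near $\theta_{i_t}$. ∎

### A.4 Putting All Together

*Proof of Theorem 1.* Call a non-probing round *good* if the conclusion of Lemma 3 holds. By Lemmas 2 and 3, at most $3n$ non-probing rounds fail to be good in expectation. Each round costs at most $2$. So these rounds and the probing rounds together cost $O(nm^2d\log\Gamma)$.

For the good rounds we use the least-squares optimism argument of [24]. Fix a user $i$. Let $\delta_{c,s}=(\vartheta_c-\theta_i)^\top x_s$ and $\eta_s=y_s-\theta_i^\top x_s$. All sums below run over this user's non-probing rounds.

The noise $\eta_s$ is conditionally $1$-sub-Gaussian. Hence $\exp\sum_s(\delta_{c,s}\eta_s/2-\delta_{c,s}^2/8)$ is a supermartingale. By Ville's inequality, with probability at least $1-1/\tau$, for all $c$ and $t$,
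$$\mathrm{Loss}_t(\vartheta_c)-\mathrm{Loss}_t(\theta_i)\ge\tfrac12\sum_{s<t}\delta_{c,s}^2-4\ln(m\tau).\tag{4}$$
The failure of (4) costs at most $2$ in expectation, so assume it holds.

Consider a good round $t$. If $\theta$ is near $\vartheta_c$, Lemma 1(b) shows that their predictions differ by at most $1/\tau$. This applies on $D_t$ and on all of the user's earlier non-probing items. Their losses thus differ by at most $5$.

By (4), the smallest loss in the list lies between $\mathrm{Loss}_t(\theta_i)-4\ln(m\tau)-5$ and $\mathrm{Loss}_t(\theta_i)+5$. This has two consequences:

- The element near $\theta_i$ is kept.
- If a kept element is near $\vartheta_c$, then $\mathrm{Loss}_t(\vartheta_c)\le\mathrm{Loss}_t(\theta_i)+\beta+10$. By (4), $\sum_{s<t}\delta_{c,s}^2\le4\beta$.

Charge round $t$ to a center $c$ near the maximizing vector in step 5. By optimism, the regret of the round is at most $\delta_{c,t}+2/\tau$. Apply the second consequence at the last round charged to $c$. It shows that the squares $\delta_{c,t}^2$ of all rounds charged to $c$ sum to at most $4\beta+4$.

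By Cauchy–Schwarz, the user's good rounds cost at most $\sqrt{m\tau(4\beta+4)}+2$. Summing over users gives the regret bound. The matrices and the grid have size $\Xi^{O(1)}$, which gives the running time. ∎

## B Lower Bounds

The notation in this appendix is local.

### B.1 The Hard Instances

Fix integers $r\ge m\ge3$ and a large integer $w$. Set
$$\nu=mw-1,\quad U=r^w,\quad d=U^8,\quad\Delta=\frac1{2d},\quad k=\Big\lfloor\frac{e^{w/(2m)}}8\Big\rfloor,\quad h=\Big\lfloor\frac1{\Delta^2\sqrt k}\Big\rfloor,\quad\tau=kh .$$
Then $k\le U$ and $2d^2\sqrt k\le\tau\le d^3$.

A *key* is an array $s\in\{\pm1\}^{\nu\times r}$. A *clause* is a pair $a=(j,\sigma)\in[r]^\nu\times\{\pm1\}^\nu$. Let $z_l=\sigma_ls_{l,j_l}$. Let $v_s(a)$ be the number of $l$ with $z_l=-1$, and put $\chi_s(a)=(-1)^{v_s(a)}$.

Partition $\{0,\dots,\nu\}$ into intervals $I_1,\dots,I_m$ of size $w$. Let $I_0=\{v:|v-\nu/2|<w/2\}$, which has at most $w$ elements. For a uniform clause, Hoeffding's inequality gives
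$$\Pr(v_s(a)\notin I_0)\le2e^{-w/(2m)}\le1/(4k).\tag{5}$$

**Lemma 4.** There are vectors $\phi(a)$ and $\psi_c(s)$, $c\in[m]$, in $\mathbb R^{U^6}$ with $0<\|\phi(a)\|\le U^2$ and $\|\psi_c(s)\|\le U^5$, such that
$$\psi_c(s)^\top\phi(a)=\chi_s(a)\quad\text{whenever }v_s(a)\in I_0\cup I_c .$$

*Proof.* Let $f_c$ interpolate $(-1)^v$ on $I_0\cup I_c$. Let $D+1\le2w$ be the number of nodes. The nodes are distinct integers, so Lagrange's formula gives, for $0\le v\le\nu$,
$$|f_c(v)|\le\sum_{l=0}^D\frac{\nu^D}{l!\,(D-l)!}=\frac{(2\nu)^D}{D!}\le\frac{(2\nu)^{2w}}{(2w)!}\le(em)^{2w}\le U^4 .$$
As a function of $z\in\{\pm1\}^\nu$, we can write $f_c(v)=\sum_{|S|\le2w}\hat f_c(S)\prod_{l\in S}z_l$. Parseval's identity gives $\sum_S\hat f_c(S)^2\le U^8$. There are at most $(e\nu/2w)^{2w}\le U^4$ such sets $S$.

Index the coordinates by pairs $(S,j')$ with $j'\in[r]^S$. There are at most $U^6$ of them. Put
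$$\phi(a)_{S,j'}=\mathbf 1\{j'=j_S\}\prod_{l\in S}\sigma_l,\qquad\psi_c(s)_{S,j'}=\hat f_c(S)\prod_{l\in S}s_{l,j'_l}.$$
Their inner product is $f_c(v_s(a))$. Also $1\le\|\phi\|^2\le U^4$ and $\|\psi_c\|^2\le r^{2w}U^8=U^{10}$. ∎

**The construction.** There are $k$ phases, each made of $h$ round-robin passes. Before play, draw independent uniform keys $s_1,\dots,s_k$. Also draw an independent uniform clause $a_{i,p}$ for each user $i$ and phase $p$. The centers are
$$\vartheta_c=\tfrac12\big(e_c,\ U^{-6}\psi_c(s_1),\dots,U^{-6}\psi_c(s_k)\big),$$
padded with zeros to dimension $d$. They have norm at most $1$ and pairwise distance at least $1/\sqrt2$.

User $i$ is *active* in phase $p$ if $v_{s_{p'}}(a_{i,p'})\in I_0$ for all $p'<p$. If the user's first value outside $I_0$ lies in $I_c$, set $\theta_i=\vartheta_c$. If there is no such value, set $\theta_i=\vartheta_1$.

An inactive user is shown only the zero item, with reward $0$. Throughout phase $p$, an active user is shown $\{x,-x\}$. Here $x$ equals $U^{-2}\phi(a_{i,p})$ in the block of phase $p$ and is zero elsewhere. By Lemma 4,
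$$\theta_i^\top x=\Delta\,\chi_{s_p}(a_{i,p})\quad\text{in every phase in which }i\text{ is active.}$$
The rewards are $y_t(\pm x)=\pm\xi_t$, where $\xi_t$ is a random sign with this mean. Every instance drawn in this way satisfies Assumption 1.

**From regret to prediction.** In an active round $t$, let $\hat\chi_tx$ be the item played and let $\chi_t$ be the user's parity. The regret of the round is $\Delta(1-\hat\chi_t\chi_t)$. Define
$$\Phi=\frac1T\sum_t\mathbb E\big[\mathbf 1\{i_t\text{ is active}\}\,\hat\chi_t\chi_t\big].$$
By (5), each round is active with probability at least $3/4$. So if $\Phi\le1/4$, some instance has
$$R(T)\ge\Delta T/2\ge\tfrac13k^{1/4}\sqrt{nT}.\tag{6}$$

**Removing the user's own rewards.** Fix a round $t$ in phase $p$. Condition on the keys, clauses and rewards of earlier phases, and suppose $i=i_t$ is active. The set of active users is now fixed, and $s=s_p$ is uniform. Later phases do not affect round $t$.

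Let $\mathsf B_\pm$ be the law of $h$ independent signs with mean $\pm\Delta$, and let $\bar{\mathsf B}=(\mathsf B_++\mathsf B_-)/2$. Given $s$, the active users hold independent pairs $(a,\xi)$, with $a$ uniform and $\xi\sim\mathsf B_{\chi_s(a)}$.

Let $\mathcal H_1$ be the experiment in which the batch $\xi$ of user $i$ is instead an independent draw from $\bar{\mathsf B}$. We have $\mathrm{KL}(\mathsf B_+\|\mathsf B_-)\le3h\Delta^2\le3k^{-1/2}$. By Pinsker's inequality,
$$\big|\mathbb E[\hat\chi_t\chi_t]-\mathbb E_{\mathcal H_1}[\hat\chi_t\chi_t]\big|\le2k^{-1/4}.\tag{7}$$

### B.2 Proof of Theorem 3

Take $r=m$ and let $w\to\infty$. Let $\mathcal H_0$ be the experiment in which every active user's batch is an independent draw from $\bar{\mathsf B}$. There, $s$ is independent of all the users' data, so $\mathbb E_{\mathcal H_0}[\hat\chi_t\chi_t]=0$.

The parties have independent coins. Hence the density of the transcript $\mathsf z$ up to round $t$ factors as $Q_0(\mathsf z)\prod_{i'}Q_{i'}(\mathsf z\mid\text{data of }i')$. By Definition 1, for almost every $\mathsf z$, each factor varies by at most a factor $e$ over our finitely many data values. Appending $\hat\chi_t$ to the transcript changes only the factor of user $i$.

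Integrate out the phase-$p$ data of the other active users. The law of $(s,\mathsf z,\text{data of }i,\hat\chi_t)$ under $\mathcal H_1$ has density $\prod_{i'\ne i}(1+\epsilon_{i'})$ with respect to its law under $\mathcal H_0$. Here
$$\epsilon_{i'}=\mathbb E_a[\chi_s(a)g_{i'}(a)],\qquad g_{i'}(a)=\frac{\mathbb E_{\xi\sim\mathsf B_+}Q_{i'}(\mathsf z\mid a,\xi)-\mathbb E_{\xi\sim\mathsf B_-}Q_{i'}(\mathsf z\mid a,\xi)}{2\,\mathbb E_{a',\,\xi\sim\bar{\mathsf B}}\,Q_{i'}(\mathsf z\mid a',\xi)},$$
and $|g_{i'}|\le2$.

The $r^\nu$ functions $s\mapsto\prod_ls_{l,j_l}$ are orthonormal. So $\mathbb E_s\epsilon_{i'}^2\le4r^{-\nu}$ for each $\mathsf z$. Under $\mathcal H_0$, the key is independent of $\mathsf z$. The total variation distance between the two laws is therefore
$$\mathbb E_{\mathcal H_0}\Big(1-\prod_{i'}(1+\epsilon_{i'})\Big)_+\le\sum_{i'}\mathbb E_{\mathcal H_0}|\epsilon_{i'}|\le2nr^{-\nu/2}.$$
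This tends to $0$, because $n\le d^{m/32}=r^{mw/4}$. Together with (7), it gives $\Phi=o(1)$ uniformly over protocols.

So (6) holds for large $w$. Finally, $k^{1/4}=\Theta(e^{w/(8m)})=\Theta(d^{1/(64m\ln m)})$. ∎

### B.3 Proof of Theorem 4

Fix an integer $b>1+1/\alpha$. Take $w=\lceil\ln^br\rceil$ and $N=r\nu$, and let $r\to\infty$. We build a distinguisher for noisy $\nu$-XOR on $N$ variables.

**Obtaining clauses.** Split the variables into $\nu$ blocks of size $r$, so that the hidden vector is a key $s$. Keep the pairs $(J,y)$ for which $J$ meets every block once. Each pair is kept with probability $r^\nu/\binom N\nu\ge e^{-\nu}$. Since $n\le r^{c_0mw/2}$, at least $n$ of the $N^{c_0\nu}$ pairs are kept with probability $1-o(1)$.

Attach uniform signs $\sigma$ to each kept pair, and multiply its label by $\prod_l\sigma_l$. This gives one pair $(a,y)$ per user, with $a$ a uniform clause. In the planted case, $y=\eta\chi_s(a)$.

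**Turning one noisy label into a batch.** Write $\mathsf B_\pm=\bar{\mathsf B}\cdot(1\pm\varrho)$, where
$$\varrho(\xi)=\tanh\Big(\operatorname{artanh}(\Delta)\sum_l\xi_l\Big).$$
Let $\tilde\varrho$ be $2\varrho$ clipped to $[-1,1]$. Given $y$, draw $\xi\sim\bar{\mathsf B}$. Output $\xi$ with probability $(1+y\tilde\varrho(\xi))/2$, and $-\xi$ otherwise.

Since $\tilde\varrho$ is odd and $\bar{\mathsf B}$ is symmetric, the output has law $\bar{\mathsf B}\cdot(1+y\tilde\varrho)$. Averaging over $\eta$ gives $\bar{\mathsf B}\cdot(1+\chi_s(a)\tilde\varrho/2)$. This agrees with $\mathsf B_{\chi_s(a)}$ wherever $|\varrho|\le1/2$.

The event $|\varrho|>1/2$ requires $|\sum_l\xi_l|>1/(4\Delta)$, while $h\Delta\le1/(8\Delta)$ for $k\ge64$. By Hoeffding's inequality, the total variation error is at most $2e^{-\sqrt k/128}$. Since $\ln n\le mw^2$, the error summed over all users is $o(1)$.

**The distinguisher.** It proceeds as follows.

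1. Pick a uniform round $t$, with phase $p$ and user $i$.
2. Generate the earlier phases with fresh keys.
3. In phase $p$, use the clauses above. Give user $i$ a batch from $\bar{\mathsf B}$, and give every other active user the batch made from their label.
4. Run the algorithm up to round $t$, and compute $X=\mathbf 1\{i\text{ is active}\}\,\hat\chi_t\,y_i$.
5. Accept with probability $(1+X)/2$.

The simulation uses only items and rewards, so it does not need $s$. It takes time $\mathrm{poly}(T,d)=N^{O(\nu)}$.

The label $y_i$ is not used in the simulation. In the null case, therefore, $\mathbb EX=0$. In the planted case, the simulation is within $o(1)$ of $\mathcal H_1$, and the noise $\eta_i$ is independent with mean $1/2$. By (7), $\mathbb EX=\Phi/2\pm o(1)$.

Assumption 2 thus forces $\Phi=o(1)$ for every choice of $n=n(r)$ in the stated range. So (6) holds for large $r$. Finally, $\ln d=8w\ln r\le8w^{1+1/b}$, which gives $k^{1/4}/3\ge\exp(\ln^{1-\alpha}d)$ for large $r$. ∎

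## C Stochastic Contexts

The notation here is local, except for $\Gamma$. If $m\ge d$, run OFUL [1] separately for each user. So assume $m<d$.

Let $\lambda=\Gamma^{-C_1m}$, $\Lambda=\ln(1/\lambda)$ and $H=d\Lambda$, where $C_1$ is a large absolute constant. Then $H$ exceeds any absolute constant needed below. Also, $\lambda$ is smaller than any fixed power of $1/(\tau H^m)$ needed below.

### C.1 Epochs and Filters

Split each user's visits into epochs of lengths $h=4,8,16,\dots$, the last possibly cut short. There are at most $\Lambda$ epochs. Each user keeps a *filter* $F$, which maps an item set to a nonempty subset and starts as the identity. Only items of $F(D_t)$ are played.

An epoch begins with three fresh folds, each of $h_0=\lceil h/H^3\rceil$ visits. Fold $f$ starts from $G_f=\lambda I$ and plays the filtered item with the largest $\|x\|_{G_f^{-1}}$. Afterwards, set
$$W=\Big(\sum_{f=1}^3G_f^{-1}\Big)^{-1/2},\quad u=W\theta_i,\quad\hat u_f=WG_f^{-1}b_f,\quad\omega(D)=\max_{x\in F(D)}\|W^{-1}x\| .$$
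Then $(\lambda/3)I\preceq W^2\preceq G_f\preceq2\tau I$.

Condition on the past and on the item sets of these folds. As in Lemma 1, the $\hat u_f$ are independent, with norm at most $\sqrt\tau$ and bias at most $\sqrt\lambda$. Their centered coordinates are $1$-sub-Gaussian, so $\Pr(\|\hat u_f-u\|>H)\le\lambda$.

Within a fold, the elliptical potential lemma [1, Lemma 11] bounds $\sum\min(1,\|x\|^2_{G_f^{-1}})$ by $2d\ln(1+\tau/\lambda)\le4H$. The item sets are i.i.d. and $G_f$ only grows. So, for a fresh $D\sim\rho_i$,
$$\mathbb E\min(1,\omega(D)^2)\le12H/h_0.\tag{8}$$

The next epoch's filter keeps those $x\in F(D)$ whose estimate $\hat u_1^\top W^{-1}x$ is within $2H\omega(D)$ of the largest. Except with probability $\lambda\Lambda$, every filter keeps the optimal item, and every kept item has regret at most $4H\omega(D)$.

Let $\gamma_t$ be the largest regret of an item in $F(D_t)$. Applying (8) to the previous epoch gives
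$$\mathbb E\gamma_t^2=O(H^3/h_0)=O(H^6/h).\tag{9}$$
This is trivial in the first epoch. So the folds cost $O(\sqrt{H^3h_0})=O(\sqrt h+H^{3/2})$ per user and epoch.

### C.2 Learning a Subspace for Each User

Work in the exterior power $\wedge^m\mathbb R^d$, of dimension $p\le H^m$. Let $E_z$ be the map $y\mapsto z\wedge y$. Its operator norm is at most $\|z\|$. For $V\succ0$, define for each user
$$Z=\frac{(\wedge^mW)V^{-1/2}}{\|(\wedge^mW)V^{-1/2}\|_F},\qquad\ell(V)=\|E_uZ\|_F^2 .$$

**Lemma 5.** If $n\ge H^{O(m)}/\varepsilon^4$, the server can compute $V$ such that a uniformly random user has $\ell(V)\le H^{-10}/2$ with probability $1-O(H^{-6})$. Each user sends at most one message, which is $(\varepsilon/\Lambda)$-private.

*Proof.* Start from $V=I$ and run $J=\lceil H^{m+21}\rceil$ iterations. In each, draw $n_1$ users uniformly with replacement. Each drawn user computes
$$Y=\frac{Z^\top E_{\hat u_1}^\top E_{\hat u_2}Z}{(H+\|E_{\hat u_3}Z\|_F)^2}.$$
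The user replaces $Y$ by $0$ if $\|Y\|_F>4$, and uploads it with Laplace noise of scale $8p\Lambda/\varepsilon$ in each entry. With $\hat Y$ the symmetrized average, the server updates
$$V\leftarrow V^{1/2}\big((1+\tfrac1{2J})I+\hat Y\big)V^{1/2}.$$
The output is the matrix $V$ at the start of a uniformly random iteration. If a user is ever drawn twice, or $V$ ceases to be positive definite, the server stops and outputs $I$.

A repeated draw has probability at most $(Jn_1)^2/n$. Up to this probability, we may analyze the process in which every draw has fresh estimates $\hat u_f$.

If all three estimates are within $H$ of $u$, then $\|Y\|_F\le4$. In any case $\|Y\|_F\le\tau$. So the mean of user $i$'s message is within $O(\sqrt{\lambda\tau}+\lambda\tau)\le1/(4J)$, in Frobenius norm, of
$$\bar Y_i=\alpha_iZ^\top E_u^\top E_uZ,\qquad\text{where }\ \alpha_i=\mathbb E\,(H+\|E_{\hat u_3}Z\|_F)^{-2}.$$
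In particular $\|\bar Y_i\|_F\le5$. Also $\tfrac12(2H+\sqrt{\ell(V)})^{-2}\le\alpha_i\le1$.

Let $\bar Y\succeq0$ be the average of the $\bar Y_i$ over all users. By Chebyshev's inequality, some $n_1=H^{O(m)}/\varepsilon^2$ ensures $\|\hat Y-\bar Y\|_F\le1/(2J)$ in all iterations, with probability at least $1-H^{-6}$. The bound on $n$ makes $(Jn_1)^2/n\le H^{-6}$. On this event the middle factor of each update lies between $I+\bar Y$ and $(1+1/J)I+\bar Y$.

Let $q$ be the wedge of $m$ orthonormal vectors whose span contains the centers. Then $u\wedge(\wedge^mW)q=0$ for every user, so $\bar YV^{1/2}q=0$. Therefore $q^\top Vq\le(1+1/J)^J\le e$ throughout. It follows that
$$\|(\wedge^mW)V^{-1/2}\|_F^2\ge\frac{\|(\wedge^mW)q\|^2}{q^\top Vq}\ge\frac{(\lambda/3)^m}e .$$
So $V^{1/2}\bar YV^{1/2}$ has operator norm at most $e(2\tau)^{m+1}(3/\lambda)^m$. Summing over iterations gives $V\preceq\lambda^{-2m}I$ throughout.

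Each update raises $\ln\det V$ by at least $\ln\det(I+\bar Y)\ge\operatorname{tr}\bar Y/3$. The average of $\operatorname{tr}\bar Y$ over the iterations is thus at most $6mp\Lambda/J\le H^{-18}$. A user with $\ell(V)>H^{-10}/2$ has $\operatorname{tr}\bar Y_i=\alpha_i\ell(V)\ge H^{-12}/36$. Markov's inequality completes the proof. ∎

### C.3 Proof of Theorem 5

In each epoch, run Lemma 5 once all users have finished their folds. By composition over the epochs, the protocol is $\varepsilon$-LDP.

Each user then forms the quadratic form $z\mapsto\|E_zZ\|_F^2$ on $\mathbb R^d$. Its eigenvalues lie in $[0,1]$. They sum to $d-m$, because $\sum_lE_{e_l}^\top E_{e_l}=(d-m)I$. So at most $2m$ of them are below $1/2$. Let $\Pi$ project onto the span of the corresponding eigenvectors. Then $\|u-\Pi u\|^2\le2\ell(V)$, and for $x\in F(D_t)$,
$$\big|\theta_i^\top x-(\Pi u)^\top\Pi W^{-1}x\big|\le\mu_t:=\sqrt{2\ell(V)}\;\omega(D_t).$$

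For the rest of the epoch, the user plays any filtered item when $\omega(D_t)>1$. By (8), there are at most $12H^4$ such rounds in expectation.

In the other rounds, the user runs OFUL on the features $\Pi W^{-1}x$. These have norm at most $1$ and lie in dimension at most $2m$, and the parameter $\Pi u$ has norm at most $\sqrt{2\tau}$. We use regularizer $1/\tau$ and failure probability $1/\tau$. We take the confidence radius of [1, Theorem 2], which is $O(\sqrt{m\ln\Gamma})$, and increase it by $1$.

Suppose that $\sum\mu_t^2\le1$ over these rounds. The model errors then move the ridge estimate by at most $1$ in the norm of its Gram matrix. So the enlarged confidence sets are valid. Optimism and the elliptical potential lemma bound the regret by
$$O(m\sqrt h\ln\Gamma)+2\sum\mu_t=O(m\sqrt h\ln\Gamma).$$

By (8) and Markov's inequality, $\sum_t\min(1,\omega(D_t)^2)\le H^{10}$ with probability $1-O(H^{-6})$. Together with Lemma 5, this shows that $\sum\mu_t^2>1$ has probability $O(H^{-6})$ for a random user. By (9) and Cauchy–Schwarz, that event costs $h\cdot O\big(\sqrt{(H^6/h)\,H^{-6}}\big)=O(\sqrt h)$ in expectation. Failures of the filters or of OFUL's confidence sets cost $O(1)$.

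An epoch therefore costs $O(m\sqrt h\ln\Gamma+H^4)$ per user on average. Summing over epochs and users proves the regret bound. All matrices have size $H^{O(m)}\le n^{O(1)}$, so the protocol is efficient. ∎
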